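# Belief Functions and Default Logic: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Wilson's "Rules, Belief Functions and Default Logic" states that the M-extensions of a default theory are exactly its B-extensions, the limits of Dempster-Shafer belief as the reliabilities of the rules tend to 1. This paper shows that the statement is false, even for two normal defaults, and gives a short proof of a corrected version. For every finite closed default theory with consistent facts, and with Wilson's definitions unchanged, the M-extensions are exactly the maximal B-extensions. Under Dempster's Rule, no translation of each default separately into inference rules gives the original equivalence for all such theories. The equivalence does hold for them after a change in the conditioning event.*

## 1. Introduction

A default rule resembles a numerical rule whose reliability is high but unknown. It is therefore natural to ask whether Default Logic [Reiter, 80] can be obtained from a numerical theory by passing to a limit.

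Wilson proposed such a limit for Dempster-Shafer belief [Wilson, 90a]. We refer to his Theorems 7, 8 and 9 as W7, W8 and W9. W7 describes the limits, called B-extensions, in terms of maximal consistent sets of sources. The main theorem, W9, says that for his representation of defaults a set of formulae is a B-extension if and only if it is an M-extension, a variant of Reiter's extension. W8 is the version for normal defaults.

**W9 cannot be proved at its stated strength, because one direction is false**, and the same is true of W8. This paper proves W7 in full, proves the other direction of W8 and W9 in full, and shows that both equivalences become true when "B-extension" is replaced by "maximal B-extension". Default theories are taken to be closed and to have finitely many defaults, as they do for Wilson. Their facts are assumed consistent, since otherwise his belief function is undefined.

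The proof has two ingredients. The limit is handled by looking at a most probable set of sources for one value of the reliabilities, so no asymptotic expansions or subsequences are needed. Wilson's auxiliary symbols are removed by one substitution of truth values, so no induction on derivations is needed. None of his theorems is assumed.

The use of failure probabilities of different orders to select a consistent set of sources is already in Wilson's Nixon example. For sources that report formulae it is developed in [de Kleer, 90; Lang, 94; Benferhat, Saffiotti and Smets, 95]. On the logical side the closest work is [Makinson and van der Torre, 01], cited here from memory. It identifies the extensions of a normal theory with the maximal sets among those generated by maximal consistent sets of rules. The logical content of our correction is thus theirs in the normal case.

No proofs are printed in [Wilson, 90a]. They are left to the report [Wilson, 90b], which I have not seen, so I cannot compare the arguments line by line. The later paper [Wilson, 93] obtains a new version of Default Logic as a Dempster-Shafer limit. I have seen only its abstract, and do not know whether it notes the problem described here.

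Section 2 treats numerical rules and proves W7. Section 3 treats defaults, with the corrected theorem in 3.2, and the normal case and the counterexample in 3.3. Section 4 considers two ways in which one might try to recover the original equivalence.

## 2. Numerical Rules

Let $L$ be the set of closed formulae of a first order language, and let $\text{Th}$ denote logical closure. "Maximal" always refers to set inclusion.

### 2.1 Sources of Evidence

There are $m$ sources, with reliabilities $\alpha_1,\ldots,\alpha_m$. For each $\sigma\subseteq\{1,\ldots,m\}$ we are given a set $K_\sigma\subseteq L$, the formulae known when exactly the sources in $\sigma$ are reliable.

Let $\mathcal A$ be a non-empty family of such sets $\sigma$. Making the sources independent and then conditioning on $\mathcal A$ gives

$$P_{\mathcal A}(\sigma)=\frac{\rho_\sigma}{\sum_{\tau\in\mathcal A}\rho_\tau}\quad(\sigma\in\mathcal A),\qquad\text{where}\quad \rho_\sigma=\prod_{i\in\sigma}\alpha_i\prod_{i\notin\sigma}(1-\alpha_i),$$

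and $P_{\mathcal A}(\sigma)=0$ for $\sigma\notin\mathcal A$. This is defined whenever all the $\alpha_i$ lie in $(0,1)$. Wilson's probability function $P^{DS}$, which corresponds to Dempster's Rule, is the case $\mathcal A=\{\sigma:K_\sigma\text{ is consistent}\}$.

Given a probability function $P$, the belief in $p\in L$ is

$$\text{Bel}(p)=\sum_{\sigma\,:\,p\in K_\sigma}P(\sigma).$$

**Definition:** $E\subseteq L$ is a *B-extension* if there are monotonic functions $\alpha_i:[1,\infty)\to[0,1)$, each tending to 1, with the following property. For every $\epsilon>0$ and all sufficiently large $x$, the reliabilities $\alpha_i(x)$ give

$$\text{Bel}(p)>1-\epsilon\ \text{ for all }p\in E,\qquad \text{Bel}(p)<\epsilon\ \text{ for all }p\in L\setminus E.\tag{1}$$

### 2.2 Taking the Limit

**Theorem 1:** Let $\mathcal A$ be non-empty and $P=P_{\mathcal A}$. Then $E$ is a B-extension if and only if $E=K_\sigma$ for some maximal member $\sigma$ of $\mathcal A$.

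**Proof:** Put $t_i=\alpha_i/(1-\alpha_i)$. On $\mathcal A$, the probability $P(\sigma)$ is proportional to $\prod_{i\in\sigma}t_i$.

Let $E$ be a B-extension. Fix $x$ so large that every $t_i>1$ and (1) holds with $\epsilon=2^{-m}$. Let $\sigma$ be a most probable set. It is maximal in $\mathcal A$, since every $t_i>1$. Also $P(\sigma)\ge\epsilon$, since there are only $2^m$ sets. If $p\in K_\sigma$ then $\text{Bel}(p)\ge\epsilon$, so $p\in E$. If $p\notin K_\sigma$ then $\text{Bel}(p)\le1-\epsilon$, so $p\notin E$. Hence $E=K_\sigma$.

Conversely, let $\sigma$ be maximal in $\mathcal A$. Take $t_i=x^m$ for $i\in\sigma$ and $t_i=x$ otherwise, so that each $\alpha_i=t_i/(1+t_i)$ increases to 1. Any other $\tau\in\mathcal A$ omits an element of $\sigma$ and has at most $m-1$ elements outside $\sigma$, so $P(\tau)\le P(\sigma)/x$. Thus $P(\sigma)\ge1-2^m/x$, and (1) holds for $E=K_\sigma$ whenever $x>2^m/\epsilon$. ∎

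The case $P=P^{DS}$ is W7.

### 2.3 Inference Rules

Fix a consistent set $W\subseteq L$ of facts. A set of formulae *respects* the inference rule $a/c$ if it contains $c$ or does not contain $a$. For a set $J$ of rules, $\text{Th}^J(W)$ is the smallest logically closed set that contains $W$ and respects every rule in $J$. It grows with both $J$ and $W$.

Given rules $a_i/c_i$ for $i=1,\ldots,m$, write

$$T_\sigma=\text{Th}^{\{a_i/c_i\,:\,i\in\sigma\}}(W),\qquad \sigma^*=\{i\in\sigma:a_i\in T_\sigma\}.$$

We say that the rules in $\sigma^*$ *fire*. The other rules contribute nothing:

$$T_{\sigma^*}=T_\sigma.\tag{2}$$

Indeed $T_{\sigma^*}\subseteq T_\sigma$, so $T_{\sigma^*}$ contains no $a_i$ with $i\in\sigma\setminus\sigma^*$. It therefore respects every rule in $\sigma$, which gives the reverse inclusion. By (2), every $T_\sigma$ can be written as $T_\gamma$ with $\gamma=\gamma^*\subseteq\sigma$.

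### Example

Let $W=\{\neg\text{flies}\}$. Let the first rule be $\top/\text{bird}$ and the second be $\text{bird}/\text{flies}$. Take $K_\sigma=T_\sigma$ and $P=P^{DS}$. Then

$$K_\emptyset=K_{\{2\}}=\text{Th}(W),\qquad K_{\{1\}}=\text{Th}(W\cup\{\text{bird}\}),\qquad K_{\{1,2\}}=L.$$

The maximal sets with $K_\sigma$ consistent are $\{1\}$ and $\{2\}$. By Theorem 1, both $\text{Th}(W\cup\{\text{bird}\})$ and $\text{Th}(W)$ are B-extensions.

For $\text{Th}(W)$ this can also be checked directly. Take $\alpha_1=1-1/x$ and $\alpha_2=1-1/x^2$. Every formula of $\text{Th}(W)$ has belief 1, and every other formula has belief at most

$$P(\{1\})=\frac{\alpha_1(1-\alpha_2)}{1-\alpha_1\alpha_2}\le\frac{1-\alpha_2}{1-\alpha_1}=\frac1x.$$

## 3. Default Rules

### 3.1 Extensions and M-extensions

Let $\Delta=(D,W)$, where $W$ is consistent and $D$ consists of the defaults $a_i:b_i/c_i$ for $i=1,\ldots,m$, with $a_i,b_i,c_i\in L$. The sets $T_\sigma$ are formed from the rules $a_i/c_i$ as in 2.3.

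Put $\gamma(E)=\{i:\neg b_i\notin E\}$. In this notation, Reiter's definition says that $E$ is an *extension* if $E=T_{\gamma(E)}$.

**Definition** [Wilson, 90a]**:** A set $K$ is *$\Delta$-consistent* if $K=T_\gamma$ for some $\gamma\subseteq\gamma(K)$. An *M-extension* is a maximal $\Delta$-consistent set.

Call $\sigma$ *safe* if $T_\sigma$ is consistent and $\neg b_i\notin T_\sigma$ for all $i\in\sigma^*$.

**Lemma 1:** The $\Delta$-consistent sets are exactly the sets $T_\sigma$ with $\sigma$ safe.

**Proof:** If $\sigma$ is safe then, by (2), the choice $\gamma=\sigma^*$ shows that $T_\sigma$ is $\Delta$-consistent. Conversely, let $K=T_\gamma$ with $\gamma\subseteq\gamma(K)$. Either $\gamma$ is empty and $K=\text{Th}(W)$, or $K$ omits some $\neg b_i$. In both cases $K$ is consistent, so $\gamma$ is safe. ∎

### 3.2 General Closed Default Theories

*Wilson's representation* extends $L$ to a language $L'$ with new propositional symbols $q_1,\ldots,q_m$. It sets

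$$J_\sigma=\Big\{\frac{a_i}{q_i},\ \frac{q_i}{c_i},\ \frac{\neg b_i}{\neg q_i}\ :\ i\in\sigma\Big\},\qquad K_\sigma=\text{Th}^{J_\sigma}(W)\cap L,\qquad P=P^{DS},$$

where the closure is taken in $L'$.

**Lemma 2:** In this representation $K_\sigma=T_\sigma$ if $\sigma$ is safe, and $K_\sigma=L$ otherwise.

**Proof:** $K_\sigma$ is logically closed, contains $W$ and respects $a_i/c_i$ for $i\in\sigma$. Hence $T_\sigma\subseteq K_\sigma$. If $\sigma$ is not safe, then either $T_\sigma$ is inconsistent, or it contains $a_i$ and $\neg b_i$ for some $i\in\sigma$ and the rules yield $q_i$ and $\neg q_i$. Either way $K_\sigma=L$.

Suppose that $\sigma$ is safe. Substitute $\top$ for $q_i$ if $a_i\in T_\sigma$, and $\bot$ for $q_i$ otherwise. Let $\Gamma$ consist of the formulae of $L'$ which this substitution sends into $T_\sigma$. Substitution preserves logical consequence and fixes $L$, so $\Gamma$ is logically closed and $\Gamma\cap L=T_\sigma\supseteq W$. For each $i\in\sigma$ there are two cases:

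(i) if $a_i\in T_\sigma$, then $q_i\in\Gamma$, $c_i\in\Gamma$ and $\neg b_i\notin\Gamma$;

(ii) if $a_i\notin T_\sigma$, then $a_i\notin\Gamma$, $q_i\notin\Gamma$ and $\neg q_i\in\Gamma$.

In both cases $\Gamma$ respects the three rules of source $i$. So $\text{Th}^{J_\sigma}(W)\subseteq\Gamma$, giving $K_\sigma\subseteq T_\sigma$. ∎

The corrected form of W9 follows.

**Theorem 2:** Let $\Delta$ be a closed default theory with finitely many defaults and consistent facts. With Wilson's representation,

$$E\text{ is an M-extension}\iff E\text{ is a maximal B-extension.}$$

**Proof:** By Theorem 1 and Lemma 2, the B-extensions are the sets $T_\sigma$ with $\sigma$ a maximal safe set. So by Lemma 1 every B-extension is $\Delta$-consistent. Also every $\Delta$-consistent set is contained in a B-extension: write it as $T_\sigma$ with $\sigma$ safe, and enlarge $\sigma$ to a maximal safe set. These two facts imply that the $\Delta$-consistent sets and the B-extensions have the same maximal members. ∎

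In particular every M-extension is a B-extension, which is one direction of W9. The other direction holds for $\Delta$ exactly when no B-extension of $\Delta$ properly contains another.

### 3.3 Closed Normal Default Theories

Suppose that $\Delta$ is *normal*, that is, $b_i=c_i$ for all $i$. Then $b_i\in T_\sigma$ for every $i\in\sigma^*$, so $\sigma$ is safe exactly when $T_\sigma$ is consistent. By Lemma 2, $K_\sigma=T_\sigma$ for every $\sigma$. The representation of 3.2 thus reduces to the one used in W8.

**Theorem 3:** Let $\Delta$ be a closed normal default theory with finitely many defaults and consistent facts. With $K_\sigma=T_\sigma$ and $P=P^{DS}$,

$$E\text{ is an extension}\iff E\text{ is an M-extension}\iff E\text{ is a maximal B-extension.}$$

If also every $a_i$ belongs to $\text{Th}(W)$, the word "maximal" may be omitted.

**Proof:** The second equivalence is Theorem 2. The first is Theorem 3 of [Wilson, 90a], and we include a proof.

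An extension $E=T_{\gamma(E)}$ is $\Delta$-consistent. If $E\subseteq K=T_\gamma$ with $\gamma\subseteq\gamma(K)$, then $\gamma\subseteq\gamma(E)$ and so $K\subseteq E$. Thus $E$ is an M-extension.

Conversely, let $E$ be an M-extension. By (2), write $E=T_\gamma$ with $\gamma=\gamma^*\subseteq\gamma(E)$. Then $E\subseteq T_{\gamma(E)}$, and for equality it suffices to show that $E$ respects $a_i/c_i$ for each $i\in\gamma(E)$. For such an $i$, the set $\text{Th}(E\cup\{c_i\})$ is consistent. It contains $c_j$ for all $j\in\gamma\cup\{i\}$, and hence contains $T_{\gamma\cup\{i\}}$. So $\gamma\cup\{i\}$ is safe. Lemma 1 and maximality give $E=T_{\gamma\cup\{i\}}$, which respects $a_i/c_i$.

Finally, suppose that every $a_i\in\text{Th}(W)$, and let $\sigma,\tau$ be maximal safe sets with $T_\sigma\subseteq T_\tau$. Then $c_i\in T_\tau$ for all $i\in\sigma$, so $T_{\sigma\cup\tau}=T_\tau$ is consistent. Hence $\sigma\cup\tau$ is safe and $\sigma=\tau$. ∎

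### Example Continued

Consider the normal theory

$$W=\{\neg\text{flies}\},\qquad D=\Big\{\frac{\top:\text{bird}}{\text{bird}},\ \frac{\text{bird}:\text{flies}}{\text{flies}}\Big\}.$$

Under the representation of either W8 or W9, its sets $K_\sigma$ are those computed in 2.3. So $\text{Th}(W)$ is a B-extension. But $\text{Th}(W)$ is properly contained in the $\Delta$-consistent set $\text{Th}(W\cup\{\text{bird}\})$, which is the only M-extension and the only extension. **This refutes W8 and W9.**

The second source, taken alone, never fires its rule. Yet it conflicts with the first source, so making it much the more reliable of the two suppresses the first.

It would not help to define M-extensions by maximising the index set $\gamma$ in place of $T_\gamma$, since here the only sets with $\gamma\subseteq\gamma(T_\gamma)$ are $\emptyset$ and $\{1\}$. Nor would it help to use the modified extensions of [Łukaszewicz, 88], with which Wilson identifies M-extensions, since for normal theories these coincide with Reiter's extensions.

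## 4. Recovering the Original Equivalence

### 4.1 Changing the Rules

One might hope to remove the extra B-extensions by giving the sources different inference rules. Call a representation *local* if it assigns to each default $d$ a set $R(d)$ of inference rules in a fixed language $L'\supseteq L$, with $R(d)$ depending only on $d$, and sets

$$K_\sigma=\text{Th}^{\bigcup_{i\in\sigma}R(d_i)}(W)\cap L,\qquad P=P^{DS}.$$

Wilson's representation is local, once each symbol $q_i$ is named after its default.

**Theorem 4:** Suppose that $L$ has two propositional symbols $p$ and $q$. For every local representation there is a normal theory, with consistent facts and at most two defaults, whose B-extensions are not exactly its M-extensions.

**Proof:** Suppose not, and let

$$d_1=\frac{\top:p\wedge\neg q}{p\wedge\neg q},\qquad d_2=\frac{p:q}{q}.$$

By Theorem 1, a B-extension of a theory with one default is either $\text{Th}(W)$ or $K_{\{1\}}$. The theory $(\{d_1\},\emptyset)$ has M-extension $\text{Th}(\{p,\neg q\})$, so $R(d_1)$ yields $p$ and $\neg q$ from no facts. The theory $(\{d_2\},\{p\})$ has M-extension $\text{Th}(\{p,q\})$, so

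$$\text{Th}^{R(d_2)}(\{p\})\cap L=\text{Th}(\{p,q\}).$$

Now consider $(\{d_1,d_2\},\emptyset)$. The set $K_{\{1,2\}}$ contains $p$ and $\neg q$, and hence also $q$, so it is inconsistent. The set $K_{\{2\}}$ is contained in $\text{Th}(\{p,q\})$, so it is consistent. By Theorem 1, $K_{\{2\}}$ is a B-extension. It does not contain $\neg q$, whereas the only M-extension is $\text{Th}(\{p,\neg q\})$. This is a contradiction. ∎

### 4.2 Changing the Probability Function

The example suggests conditioning instead on an event in which every reliable rule fires. Let

$$\mathcal F=\{\sigma:\sigma=\sigma^*\text{ and }T_\sigma\text{ is }\Delta\text{-consistent}\}.$$

This family contains $\emptyset$. For normal theories $\Delta$-consistency is ordinary consistency, so $\sigma=\sigma^*$ is the only condition added to that of Dempster's Rule. For general theories the conditioning also takes over the work of the symbols $q_i$.

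**Theorem 5:** Let $\Delta$ be a closed default theory with finitely many defaults and consistent facts. With $K_\sigma=T_\sigma$, and with $P=P_{\mathcal F}$ in place of $P^{DS}$,

$$E\text{ is a B-extension}\iff E\text{ is an M-extension.}$$

**Proof:** For $\Delta$-consistent $K$, put $s(K)=\{i:a_i\in K\text{ and }c_i\in K\}$. Every $\sigma\in\mathcal F$ satisfies $\sigma\subseteq s(T_\sigma)$. By (2), $K=T_\gamma$ for some $\gamma\in\mathcal F$, so $K\subseteq T_{s(K)}$. Since $K$ respects the rules in $s(K)$, we get $T_{s(K)}=K$, and therefore $s(K)\in\mathcal F$.

If $\sigma$ is maximal in $\mathcal F$ and $T_\sigma\subseteq K$ with $K$ $\Delta$-consistent, then $\sigma\subseteq s(K)$. Hence $\sigma=s(K)$ and $T_\sigma=K$. So $T_\sigma$ is an M-extension.

If $E$ is an M-extension and $s(E)\subseteq\tau\in\mathcal F$, then $E\subseteq T_\tau$. Hence $E=T_\tau$ and $\tau\subseteq s(E)$. So $s(E)$ is maximal in $\mathcal F$, and $E=T_{s(E)}$.

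Theorem 1 now gives the result. ∎

## 5. Concluding Comments

For finite closed theories with consistent facts, Wilson's belief functions do determine the M-extensions, but one must take the limits and then keep the maximal ones. Since there are finitely many B-extensions, Theorem 2 shows that a formula belongs to some B-extension exactly when it belongs to some M-extension. Credulous reasoning is therefore unaffected by the correction. Sceptical reasoning is affected: in the example, *bird* belongs to every M-extension but not to every B-extension.

The discrepancy arises because a set of rules can be maximal while its set of conclusions is not. By Theorem 4, no local choice of inference rules avoids this under Dempster's Rule. By Theorem 5, a different conditioning event does.

## References

Benferhat, S., Saffiotti, A., and Smets, P., 95, Belief Functions and Default Reasoning, *Proc. 11th Conf. on Uncertainty in Artificial Intelligence*; arXiv:1302.4930.

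de Kleer, J., 90, Using Crude Probability Estimates to Guide Diagnosis, *Artificial Intelligence* 45, 381–391.

Lang, J., 94, Syntax-based Default Reasoning as Probabilistic Model-based Diagnosis, *Proc. 10th Conf. on Uncertainty in Artificial Intelligence*; arXiv:1302.6827.

Łukaszewicz, W., 88, Considerations on Default Logic: An Alternative Approach, *Computational Intelligence* 4, 1–16.

Makinson, D., and van der Torre, L., 01, Constraints for Input/Output Logics, *Journal of Philosophical Logic* 30, 155–185.

Reiter, R., 80, A Logic for Default Reasoning, *Artificial Intelligence* 13, 81–132.

Wilson, N., 90a, Rules, Belief Functions and Default Logic, *Proc. 6th Conf. on Uncertainty in Artificial Intelligence*; arXiv:1304.1134.

Wilson, N., 90b, Rules, Belief Functions and Default Logic (extended version), Research Report, Dept. of Computer Science, Queen Mary and Westfield College, London.

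Wilson, N., 93, Default Logic and Dempster-Shafer Theory, *Symbolic and Quantitative Approaches to Reasoning and Uncertainty (ECSQARU '93)*, Springer-Verlag, 372–379.
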